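\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{thrm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\ein}{\eta_{\mathrm{inn}}}
\newcommand{\eout}{\eta_{\mathrm{out}}}
\DeclareMathOperator{\mst}{mst}
\DeclareMathOperator{\clip}{clip}
\allowdisplaybreaks

\title{Spanning-Tree Bounds on the Task Selection Bias\\ in Meta-Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
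\maketitle

\begin{abstract}
We ask how many distinct tasks model-agnostic meta-reinforcement learning (MAML-RL) needs when tasks are similar in a way the learner does not know. \citet{zhan} bound the stationarity error of a coreset by the square of a clustering cost. We give a derivative-free method that reweights $L$ random tasks during training. Up to logarithms, it reaches squared gradient norm $1/L+(W_L/L^2)^{2/3}$, where $W_L$ measures the expected length of a minimum spanning tree of the tasks in gradient space. The bound is independent of the policy dimension, and the method is given no distances, clusters or task parameters. For tasks governed by $p\ge 2$ hidden parameters, $\tO(\epsilon^{-3p/(2p+2)})$ tasks give squared gradient norm $\epsilon$. The clustering bound asks for $\epsilon^{-p/2}$ tasks and variance reduction for $\epsilon^{-3/2}$. For up to $\epsilon^{-1/2}$ hidden clusters of average radius $\sqrt\epsilon$, we need $\tO(1/\epsilon)$ tasks, which is optimal.
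\end{abstract}

\section{Introduction}

MAML-RL trains a policy initialization that adapts to a new task in one policy gradient step \citep{finn}. Each training task is an environment that someone has to build, so the number of distinct tasks is a cost of its own. Many of these environments differ only in a few physical quantities, and this redundancy should lower the cost.

Coresets are one way to use it \citep{craig}. \citet{zhan} choose $L$ representatives from a task pool by comparing gradients at the initial policy $\theta_0$, and train on them with fixed weights. Their main theorem states that
\begin{equation}\label{eq:old}
\frac1N\sum_{n=0}^{N-1}\|\nabla J(\theta_n)\|^2\le \cO\bigg(\frac{\Delta_0}{\eout N}+\Big(\frac1M\sum_{j\in\mathcal M}\min_{i\in\mathcal S^\star}\xi_{i,j}\Big)^2\bigg).
\end{equation}
Here $\mathcal M$ is the pool of $M$ tasks, $\mathcal S^\star$ is an optimal coreset, and $\xi_{i,j}$ is the largest distance, over all policies, between the gradients of tasks $i$ and $j$.

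This leaves two difficulties. First, the bias decays slowly. If tasks vary in $p$ parameters, it is of order $L^{-2/p}$. For $p>3$ this is worse than the rate $L^{-2/3}$ of variance reduction, which ignores similarity altogether. Second, gradients at $\theta_0$ do not reveal the distances $\xi_{i,j}$. The proof of \eqref{eq:old} maximizes over $\theta$ an inequality established only at $\theta_0$. Theorem~\ref{thm:lower} below shows that no selection made at $\theta_0$ can guarantee \eqref{eq:old} without a further term.

\vspace{0.1cm}
\noindent\textbf{Contributions:} We address both difficulties without assuming that any similarity information is available.

\vspace{0.1cm}
\noindent$\bullet$ \textbf{Algorithmic:} Algorithm~\ref{alg:main} draws its coreset at random and learns the weights during training. Let $\bar\xi_k$ be the optimal clustering cost with $k$ representatives, and let $\phi$ bound the gradients. For all $k$ simultaneously, the bias of the algorithm is
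\begin{equation}\label{eq:new}
\tO\bigg(\frac{\phi^2}{L}+\frac{N^2}{L^2}\Big(\bar\xi_k+\frac{k\phi}{L}\Big)^2\bigg).
\end{equation}
The clustering cost is thus damped by the factor $N/L$, and the first term is unavoidable. Theorem~\ref{thm:main} is a stronger, multiscale version of \eqref{eq:new}.

\vspace{0.1cm}
\noindent$\bullet$ \textbf{Sample Complexity:} The table gives the number of distinct tasks that suffice for $\|\nabla J\|^2\le\epsilon$, up to logarithms and problem constants (Corollary~\ref{cor:tasks}).
\begin{center}
\begin{tabular}{lcc}
\toprule
Hidden structure & Earlier dimension-free bounds & This work\\
\midrule
$k\le\epsilon^{-1/2}$ clusters, $\bar\xi_k\le\sqrt\epsilon$ & $k/\epsilon$ & $1/\epsilon$ (optimal)\\
$k>\epsilon^{-1/2}$ clusters, $\bar\xi_k\le\sqrt\epsilon$ & $\epsilon^{-3/2}$ & $\min\{\sqrt k\,\epsilon^{-3/4},\epsilon^{-3/2}\}$\\
$p\ge3$ task parameters & $\epsilon^{-3/2}$ & $\epsilon^{-3p/(2p+2)}$\\
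\bottomrule
\end{tabular}
\end{center}

\noindent\textbf{Related Work:} SPIDER \citep{spider} uses $\cO(\epsilon^{-3/2})$ tasks. This order is optimal when oracle calls are counted \citep{arjevani}, and \citet{peng} prove the corresponding finite-sum bound under individual smoothness. Training on a plain sample average incurs a gradient error bounded by a Wasserstein distance. The classical estimates \citep{dudley} then give $k/\epsilon$ tasks for $k$ clusters and $\epsilon^{-p/2}$ for $p\ge3$ parameters. Uniform convergence over $d$ policy parameters gives $\tO(d/\epsilon)$ tasks \citep{mei}, which is useful only for small $d$. Methods that exploit groups of tasks \citep{cluster,silage} or a parametrization \citep{nobile} take that structure as input. Section~\ref{app:related} lists the techniques we borrow.

\section{Preliminaries}

We state the MAML-RL problem and then build the gradient estimator used in training.

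\subsection{Model-Agnostic Meta-Reinforcement Learning}

Tasks are drawn from a distribution $\cP$. Task $j$ has expected reward $J_j(\theta)$ at the policy parameter $\theta\in\R^d$. The objective is to maximize
\[
J(\theta):=\E_{j\sim\cP}\,J_j\big(\theta+\ein\nabla J_j(\theta)\big),\qquad \Delta_0:=\sup J-J(\theta_0)<\infty .
\]
A finite pool corresponds to the uniform distribution on that pool. As in \citet{zhan}, the learner can evaluate $J_j$ but not its gradient. We use the central differences
\[
g_j(\theta):=\sum_{a=1}^d\frac{J_j(\theta+re_a)-J_j(\theta-re_a)}{2r}\,e_a ,
\]
where $e_1,\dots,e_d$ is the standard basis and $r>0$.

\subsection{Task Selection}

The coreset consists of $L$ independent draws from $\cP$. Let the number of iterations $N$ be a power of two, and set
\[
\Lambda:=4\ln(2NL),\qquad m:=\lfloor L/(2\Lambda^4)\rfloor .
\]
We divide the coreset into disjoint groups of $m$ tasks. One group holds the \emph{landmarks} $x_1,\dots,x_m$, which all components may consult. Every other group belongs to exactly one component.

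A \emph{query} is a map $q$ from tasks to the unit ball of $\R^d$, and its \emph{mean} is $\E_{z\sim\cP}q(z)$. An estimator with horizon $K\le N$, a power of two, estimates the means of $K$ successive queries. Later queries depend on earlier answers, so a plain average over reused tasks can overfit. We write $\Pi_U$ for the orthogonal projection onto $U$, and $U\ominus U'$ for the orthogonal complement of $U'$ in $U$.

\subsubsection{Gradient Approximation in a Known Subspace}

In the first two estimators, each query comes with a subspace $U$ that contains its range. Let $D:=\dim U$.

\vspace{0.1cm}
\noindent\textbf{\texttt{Cascade}$(K,\tau)$.} There are layers $0,\dots,\log_2K$, each with its own group of tasks. Queries enter layer $0$. The last layer receives a single query and returns its plain average. Every other layer keeps a weight function $w$, initially equal to $1$, and answers
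\begin{equation}\label{eq:answer}
a=\operatorname{Proj}\Big(\frac1m\sum_{z\text{ in the layer}}w(z)q(z)+G\Big),\quad G\sim\mathcal N(0,\sigma^2\Pi_U),\quad \sigma^2=\frac1{Dm}+\frac{80\Lambda K}{m^2}.
\end{equation}
Here $\operatorname{Proj}$ projects onto the ball of radius $2$, and $a=G=0$ if $D=0$. After every second answer, the layer picks one of its last two queries with a fair coin and forwards it to the next layer. Let $q$ be that query, $a$ its own answer to it, and $a'$ the answer that comes back. The layer updates
\begin{equation}\label{eq:weights}
w(z)\leftarrow\clip_{[0,2]}\Big(w(z)+\frac{\langle a'-a,q(z)\rangle}{4\tau}\Big).
\end{equation}

\noindent\textbf{\texttt{Bands}$(K)$.} Let $b_*\ge0$ be the largest integer with $K(2^{b_*}-1)\le m$. Each query is first evaluated on $2^{b_*}-1$ unused \emph{pilot} tasks. For $0\le b\le b_*$, let $H_b$ be the span of the first $2^b-1$ pilot values, and put $H_{b_*+1}:=U$. The projection of $q$ onto $H_{b+1}\ominus H_b$ is sent, with that subspace, to a copy of \texttt{Cascade}$(K,\tau_b)$ reserved for band $b$, where $\tau_b:=\min\{1,32\Lambda2^{-b}\}$. The answers are added.

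\subsubsection{Landmark-based Gradient Approximation}

The third estimator finds suitable subspaces from the landmarks.

\vspace{0.1cm}
\noindent\textbf{\texttt{Chain}$(K)$.} Let $I:=\lceil\log_2m\rceil$ and $E_0:=\{0\}$. Given a query $q$, build $E_i$ from $E_{i-1}$ for $i=1,\dots,I$ as follows. Scan the landmarks, and add $q(x_j)$ to the subspace whenever its distance from the current subspace exceeds $2^{-i}$. With $\rho_i(z):=q(z)-\Pi_{E_i}q(z)$, define
\begin{equation}\label{eq:pieces}
q^i(z):=\mathbf 1\{\|\rho_{i-1}(z)\|\le 2^{2-i}\}\;\Pi_{E_i\ominus E_{i-1}}q(z),\qquad q^*:=q-\sum_{i=1}^Iq^i .
\end{equation}
The query $2^{i-2}q^i$ is sent, with the subspace $E_i\ominus E_{i-1}$, to a copy of \texttt{Bands}$(K)$ reserved for scale $i$. Its answer is multiplied by $2^{2-i}$. The mean of $q^*$ is estimated by an average over $\lfloor m/K\rfloor$ unused tasks, or by $0$ if $K>m$. These estimates are added.

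\begin{algorithm}[h]
\caption{\texttt{Reweighted Coreset MAML-RL}}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} $\theta_0$, step-size $\eout$, radius $r$, gradient bound $\phi$, iterations $N$, coreset size $L$
\State Draw $L$ tasks from $\cP$ and divide them into groups of size $m$
\State Create $\texttt{Chain}_\ell:=\texttt{Chain}(N/2^{\ell+1})$ for $0\le\ell<\log_2N$
\State $v_0\gets$ average of $g_z(\theta_0)$ over an unused group; \quad $\theta_1\gets\theta_0+\eout v_0$
\For{$n=1,\dots,N-1$}
\State Let $2^\ell$ be the largest power of two dividing $n$
\State $a\gets$ answer of $\texttt{Chain}_\ell$ to the query $z\mapsto\big(g_z(\theta_n)-g_z(\theta_{n-2^\ell})\big)/(4\phi)$
\State $v_n\gets v_{n-2^\ell}+4\phi a$; \quad $\theta_{n+1}\gets\theta_n+\eout v_n$
\EndFor
\State \textbf{Output:} $\theta_0,\dots,\theta_{N-1}$
\end{algorithmic}
\end{algorithm}

The numbers of time levels, scales, bands and layers are each at most $\Lambda$. The algorithm therefore needs at most $2+\Lambda+\Lambda^2+\Lambda^4\le2\Lambda^4$ groups, which the coreset supplies. If $m<2$, it stays at $\theta_0$. Each task evaluates at most one query per iteration, so there are at most $4dLN$ reward evaluations.

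\section{Theoretical Guarantees}

We first give the convergence rate and the resulting task complexity, and then a lower bound. The notation $\cO$ and $\lesssim$ hides universal constants. The notation $\tO$ also hides fixed powers of $\log(2NL)$.

\subsection{Ergodic Convergence Rate}

\begin{assumption}[Smoothness]\label{as:smooth}
Every $\nabla J_j$ is $\psi$-Lipschitz on $\R^d$. If $\ein>0$, every $J_j$ is also twice continuously differentiable, so that $\nabla J$ exists.
\end{assumption}

\begin{assumption}[Bounded gradients]\label{as:bound}
$\|\nabla J_j(\theta)\|\le\phi$ for all $j$ and $\theta$.
\end{assumption}

\begin{definition}[Task diversity]
Let $\xi_{i,j}:=\sup_\theta\|\nabla J_i(\theta)-\nabla J_j(\theta)\|$, and let $\mst$ denote the length of a minimum spanning tree for this distance. With $z_1,\dots,z_L$ drawn independently from $\cP$, define
\[
W_L:=\phi+\E\,\mst(z_1,\dots,z_L),\qquad \bar\xi_k:=\inf_{|\mathcal S|\le k}\E_{j\sim\cP}\min_{i\in\mathcal S}\xi_{i,j}.
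\]
\end{definition}

\begin{thrm}[Stationary solution]\label{thm:main}
Let Assumptions~\ref{as:smooth} and~\ref{as:bound} hold, let $\eout\le1/(2\psi)$ and $r\le\phi/(\psi L\sqrt d)$, and put $\Delta:=\Delta_0+2\ein\phi^2$. With probability at least $9/10$, Algorithm~\ref{alg:main} satisfies
\[
\frac1N\sum_{n=0}^{N-1}\|\nabla J(\theta_n)\|^2\le\cO\Big(\frac{\Delta}{\eout N}+(\ein\psi\phi)^2\Big)+\tO\Big(\frac{\phi^2}{L}+\frac{N^2W_L^2}{L^4}\Big).
\]
\end{thrm}

\begin{lemma}[Size of the spanning tree]\label{lem:W}
We have $W_L\le2L\phi$, and $W_L\le2L\bar\xi_k+4k\phi$ for every $k\ge1$. If tasks have parameters $\lambda_j\in[0,1]^p$ with $\xi_{i,j}\le C_0\|\lambda_i-\lambda_j\|_\infty$, then $W_L\le\phi+4C_0L^{1-1/p}$.
\end{lemma}

\noindent\textbf{Task selection bias:} The second bound in Lemma~\ref{lem:W} gives \eqref{eq:new}. The term $(\ein\psi\phi)^2$ is negligible for the choice $\ein=\cO(\epsilon/d)$ that underlies \eqref{eq:old}, and Remark~\ref{rem:inner} treats a fixed inner step. With $\eout=1/(2\psi)$ and the best $N$, the other terms become
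\begin{equation}\label{eq:floor}
\tO\bigg(\frac{\phi^2}L+\Big(\frac{\psi\Delta W_L}{L^2}\Big)^{2/3}\bigg).
\end{equation}
Without any similarity, $W_L\asymp L\phi$ and this is the SPIDER rate. For $p\ge3$ hidden parameters it is $\tO(L^{-2/3-2/(3p)})$, which is polynomially smaller than both $L^{-2/p}$ and $L^{-2/3}$.

\begin{cor}[Sample complexity]\label{cor:tasks}
Let Assumptions~\ref{as:smooth} and~\ref{as:bound} hold, let $\epsilon\le\min\{\phi^2,\psi\Delta\}$, and let $\ein\le c\sqrt\epsilon/(\psi\phi)$ for a small universal constant $c$. For every $k$, a point with $\|\nabla J(\theta)\|^2\le\epsilon$ can be found with probability $1-\delta$ from
\[
\tO\bigg(\frac{\phi^2}{\epsilon}+\frac{\sqrt{k\psi\Delta\phi}}{\epsilon^{3/4}}+\frac{\psi\Delta\,\bar\xi_k}{\epsilon^{3/2}}\bigg)\log\frac2\delta
\]
distinct tasks. For $p$ parameters as in Lemma~\ref{lem:W}, with $\phi,\psi,\Delta,C_0$ fixed, $\tO(\epsilon^{-1}+\epsilon^{-3p/(2p+2)})\log(2/\delta)$ tasks suffice.
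\end{cor}

\noindent\textbf{Discussion:} The cart-pole family of \citet{zhan} varies three physical quantities. For a Lipschitz family with $p=3$, the task count falls from $\epsilon^{-3/2}$ to $\epsilon^{-9/8}$. The method uses $4d$ evaluations per task and iteration, whereas \eqref{eq:old} uses order $d^2/\epsilon^2$. Its total number of evaluations is nevertheless larger than the $\cO(d\epsilon^{-3/2})$ of zeroth-order SPIDER \citep{spider}. The gain over that method is in distinct tasks. The powers of the logarithm are large and we have not optimized them.

\vspace{0.1cm}
\noindent\textbf{Proof idea:} Only $\cO(W_L/s)$ landmarks can be pairwise $s$ apart. The part of a gradient that lives at scale $s$ therefore lies in a subspace of dimension $\cO(W_L/s)$, and what the landmarks miss has mean norm $\cO(W_L/m)$. The missed part is small enough to estimate with fresh tasks. The other parts are estimated with reused tasks. The noise in \eqref{eq:answer} keeps the likelihood ratio for replacing one task close to $[1/2,2]$. Weighting each task by this ratio would remove the overfitting bias, and the update \eqref{eq:weights} competes with these unknown weights. Each layer then inherits the error of the next one with coefficient exactly one, so errors only add along the cascade.

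\subsection{Lower Bound}

\begin{thrm}[Unavoidable bias]\label{thm:lower}
Let $d=1$, $\theta_0=0$, $\ein=0$ and $L\ge1$. There are two tasks that satisfy Assumptions~\ref{as:smooth} and~\ref{as:bound}, and two distributions on them with $\Delta_0\le3\phi^2/(2\psi\sqrt L)$, with the following property. Consider any method that inspects arbitrarily many sampled tasks on $(-\infty,\phi/\psi]$ and at most $L$ of them elsewhere. Under one of the two distributions, its output satisfies $|J'(\theta)|^2\ge\phi^2/(64L)$ with probability at least $3/8$.
\end{thrm}

In this example $\bar\xi_2=0$. A selection made near $\theta_0$ therefore cannot have a bias that depends on the clustering cost alone. Also $W_L\le2\phi$. For fixed $\phi,\psi,\Delta$, the rate \eqref{eq:floor} is thus minimax optimal, up to logarithms, over task distributions with $W_L\lesssim\phi\sqrt L$.

\section{Conclusions and Future Work}

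A random coreset with learned weights can exploit task similarity that is never revealed to the learner. Its bias is governed by a spanning tree of the tasks and does not depend on the policy dimension. We proved optimality when $W_L\lesssim\phi\sqrt L$. We have not proved a lower bound for the second term of \eqref{eq:floor}. It would also be useful to attain our task count with as few reward evaluations as SPIDER.

\section{Appendix}

\noindent\textbf{Roadmap:} Section~\ref{app:related} credits the techniques we use, and Section~\ref{app:background} collects standard facts and proves Lemma~\ref{lem:W}. Section~\ref{app:error} analyzes the three estimators. Sections~\ref{app:main}--\ref{app:lower} prove Theorem~\ref{thm:main}, Corollary~\ref{cor:tasks} and Theorem~\ref{thm:lower}.

\subsection{Related Work}\label{app:related}

\begin{itemize}
\item \textbf{Adaptive Data Analysis:} Adding noise to protect a reused sample is due to \citet{dwork}. \citet{bassily} answer $K$ scalar queries to accuracy $\alpha$ with about $\sqrt K/\alpha^2$ samples. \citet{cohen} use a recent mechanism of Lyu that needs about $\sqrt K/\alpha+\alpha^{-4}$; see also \citet{gribelyuk}. These results control every answer. We control only the average squared error, but for vector queries and at accuracy close to $m^{-1/2}$. Our change of measure is related to the posterior viewpoint of \citet{jung}. Learning weights from occasional corrections follows \citet{pmw}, and the unit coefficient in \eqref{eq:recursion} is a form of the energy inequality for least mean squares \citep{lms}.
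\item \textbf{Optimization and Approximation:} Estimating gradient differences is the idea of SPIDER, and its dyadic arrangement comes from \citet{asi} and \citet{arora}. The decomposition \eqref{eq:pieces} is a chaining argument in the tradition of \citet{dudley}. \citet{foster} distinguish the number of sampled functions from the number of oracle calls. Theorem~\ref{thm:lower} adapts the usual $1/L$ lower bound \citep{foster,arora} so that the tasks agree near $\theta_0$.
\end{itemize}

\subsection{Notation and Background Results}\label{app:background}

\noindent\textbf{Notation:} Vector norms are Euclidean and all maps are measurable. We write $q_t,U_t,D_t,a_t$ for the query, subspace, dimension and answer in round $t$, and $\mu_t:=\E_zq_t(z)$, where $\E_z$ averages over an independent task only. An \emph{analyst} chooses each query from the earlier answers and from randomness independent of the estimator's tasks, noise and coins. We condition on the landmarks. Each component then affects the rest of Algorithm~\ref{alg:main} only through its answers, so the rest of the algorithm is an analyst for that component.

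\begin{lemma}[Spanning trees]\label{lem:tree}
Let $X$ be a finite pseudometric space with at least two points. Then (a) $\mst(Y)\le2\mst(X)$ for $Y\subseteq X$, and (b) $\sum_{x\in X}\min_{y\ne x}\operatorname{dist}(x,y)\le2\mst(X)$.
\end{lemma}
\begin{proof}
For (a), walk around a minimum spanning tree of $X$ and skip repeated points and points outside $Y$. For (b), charge each point to an incident tree edge. Each edge is charged at most twice.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:W}]
The first bound follows from $\xi_{i,j}\le2\phi$. For the second, join $k$ representatives by a path of length at most $2(k-1)\phi$, attach each sampled task to its nearest representative, and apply Lemma~\ref{lem:tree}(a). For the third, cut $[0,1]^p$ into $h^p$ equal cubes, where $h:=\lfloor L^{1/p}\rfloor\ge L^{1/p}/2$. In the maximum norm, their centers can be connected at cost at most $h^{p-1}$, and the sampled parameters can be attached at cost at most $L/(2h)$. Both costs are at most $L^{1-1/p}$. Apply Lemma~\ref{lem:tree}(a) in the parameter space.
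\end{proof}

\begin{lemma}[Matrix Chernoff; \citealp{tropp}, Theorem 1.1]\label{lem:chernoff}
Let $X_1,\dots,X_h$ be independent $D\times D$ matrices with $0\preceq X_j\preceq A\,\mathrm{Id}$ and $\E X_j=\mathrm{Id}$. Then $\lambda_{\min}(\sum_jX_j)>h/2$ except with probability $De^{-h/(8A)}$.
\end{lemma}

\begin{lemma}[Online gradient ascent; \citealp{ogd}]\label{lem:ogd}
Let $\beta>0$, $w_1=1$ and $w_{s+1}=\clip_{[0,2]}(w_s+\beta h_s)$ for real numbers $h_s$. For every $w^*\in[0,2]$,
\[
\sum_s(w^*-w_s)h_s\le\frac{(w^*-1)^2}{2\beta}+\frac\beta2\sum_sh_s^2 .
\]
\end{lemma}
This follows by summing $(w_{s+1}-w^*)^2\le(w_s+\beta h_s-w^*)^2$.

\subsection{Gradient Estimation Error}\label{app:error}

Throughout this section $m\ge2$. Recall that $m+1\le L$, $K\le N$ and $e^{-\Lambda}=(2NL)^{-4}$. Put $\bar D:=K^{-1}\sum_t\E D_t$.

\begin{lemma}[\texttt{Cascade}]\label{lem:cascade}
Let $\tau\in[1/L,1]$. For every analyst whose queries always satisfy $\E_z[q_t(z)q_t(z)^\top]\preceq\tau\,\mathrm{Id}$,
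\[
\frac1K\sum_t\E\|a_t-\mu_t\|^2\lesssim\frac\Lambda m+\Big(\frac{\Lambda\tau}m+\frac{\Lambda^2K}{m^2}\Big)\bar D .
\]
\end{lemma}

\begin{proof}
Let $\mathcal E_j$ be the expected squared error of layer $j$, averaged over its $K/2^j$ queries. Each coin is tossed after both queries of its pair have been answered. Hence any quantity determined by then has the same expected average over the forwarded queries as over all queries of the layer. In particular, the expected average dimension is $\bar D$ in every layer. The tasks of the last layer are independent of its only query, so its error is at most $1/m$.

Fix any other layer $j$, and let $K':=K/2^j$. From now on $t$ indexes the queries of this layer, and $y_t$ denotes the weighted average in \eqref{eq:answer}.

\vspace{0.1cm}
\noindent$\bullet$ \textbf{Change of measure.} Let $\mathcal H$ consist of the vectors $y_t+G_t$ and all randomness other than this layer's tasks and Gaussian vectors. The queries, all answers, and the weight functions $w_t(\cdot)$ are functions of $\mathcal H$. Here \eqref{eq:weights} defines $w_t$ on every possible task. Let $z$ be the first task of the layer, and let $z'\sim\cP$ be independent of everything. Omitting rounds with $D_t=0$, define
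\[
\delta_t:=\frac{w_t(z')q_t(z')-w_t(z)q_t(z)}m,\qquad\kappa:=\sum_t\frac{\|\delta_t\|^2}{\sigma_t^2},\qquad R:=\exp\Big(\sum_t\frac{\langle\delta_t,G_t\rangle}{\sigma_t^2}-\frac\kappa2\Big).
\]
The vector $\delta_t$ lies in $U_t$, has norm at most $4/m$, and is determined before $G_t$ is drawn. The two terms of $\sigma_t^2$ give
\begin{equation}\label{eq:kappa}
\kappa\le\frac{16}m\sum_tD_t\qquad\text{and}\qquad\kappa\le\frac1{5\Lambda}.
\end{equation}
We have $\E R=1$, and weighting the probability measure by $R$ shifts the conditional mean of each $G_t$ to $\delta_t$. Since $y_t+\delta_t$ is the weighted average with $z'$ in place of $z$, this exchanges the roles of $z$ and $z'$. Thus, for every bounded $\Phi$,
\begin{equation}\label{eq:swap}
\E[R\,\Phi(\mathcal H,z)]=\E\,\Phi(\mathcal H,z').
\end{equation}

For real $\gamma$, the variable $R^\gamma e^{-\gamma(\gamma-1)\kappa/2}$ is the density for the shifts $\gamma\delta_t$, so it has mean one. Take $\lambda:=5\Lambda/2$. By \eqref{eq:kappa}, both $\E R^{1+\lambda}$ and $\E R^{-\lambda}$ are at most $e^{(1+\lambda)/4}$. Therefore
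\begin{equation}\label{eq:tails}
\max\{\E(R-2)_+,\ \Pr(R<1/2)\}\le2^{-\lambda}e^{(1+\lambda)/4}\le\iota:=2e^{-\Lambda}.
\end{equation}
Put $w^*:=\min\{R,2\}$. The function $x-1-\ln x$ and its derivative vanish at $1$. Its second derivative is at least $1/4$ on $(0,2]$, and it increases on $[2,\infty)$. Hence $(w^*-1)^2\le8(R-1-\ln R)$. Since $\E\ln R=-\E\kappa/2$,
\begin{equation}\label{eq:comparator}
\E(w^*-1)^2\le4\E\kappa\le64K'\bar D/m .
\end{equation}

\noindent$\bullet$ \textbf{Regret of the weights.} Let $s$ range over the $K'/2$ forwarded queries. Put $u_s:=a'_s-a_s$ and $h_s:=\langle u_s,q_s(z)\rangle$, so that $|h_s|\le4$. The tasks of the layer are exchangeable, which gives
\[
\E[w_s(z)h_s]=\E\langle u_s,y_s\rangle .
\]
Using \eqref{eq:swap}, \eqref{eq:tails} and the independence of $z'$ from $\mathcal H$,
\begin{align*}
\E[w^*h_s]&\ge\E[Rh_s]-4\iota=\E\langle u_s,\mu_s\rangle-4\iota,\\
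\E h_s^2&\le2\E[Rh_s^2]+16\iota\le2\tau\E\|u_s\|^2+16\iota .
\end{align*}
The weights do not change within a pair, so Lemma~\ref{lem:ogd} applies pathwise to $w_s(z)$ with $\beta=1/(4\tau)$. Taking expectations and using \eqref{eq:comparator},
\begin{equation}\label{eq:regret}
\sum_s\E\langle u_s,\mu_s-y_s\rangle\le\frac{128\tau K'\bar D}m+\frac14\sum_s\E\|u_s\|^2+\frac{3K'\iota}\tau .
\end{equation}

\noindent$\bullet$ \textbf{Error recursion.} Since $\|y_s\|\le2$, we have $\|a_s-y_s\|\le\|G_s\|$. By polarization and Young's inequality,
\begin{align*}
\langle u_s,\mu_s-y_s\rangle&=\tfrac12\big(\|a_s-\mu_s\|^2+\|u_s\|^2-\|a'_s-\mu_s\|^2\big)+\langle u_s,a_s-y_s\rangle\\
&\ge\tfrac12\big(\|a_s-\mu_s\|^2-\|a'_s-\mu_s\|^2\big)+\tfrac14\|u_s\|^2-\|G_s\|^2 .
\end{align*}
Insert this in \eqref{eq:regret}. The terms $\|u_s\|^2$ cancel, and the expected average of $\|G_s\|^2$ is at most $1/m+80\Lambda K\bar D/m^2$. Dividing by $K'/4$ gives
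\begin{equation}\label{eq:recursion}
\mathcal E_j\le\mathcal E_{j+1}+\frac2m+\frac{160\Lambda K\bar D}{m^2}+\frac{512\tau\bar D}m+\frac{12\iota}\tau .
\end{equation}
Finally $\iota/\tau\lesssim1/m$, and there are at most $\Lambda$ layers.
\end{proof}

The pilots remove the condition on second moments.

\begin{lemma}[\texttt{Bands}]\label{lem:bands}
For every analyst with $D_t\le m$, the answers satisfy $a_t\in U_t$ and
\[
\frac1K\sum_t\E\|a_t-\mu_t\|^2\lesssim\Lambda^3\Big(\frac1m+\frac1{m^2}\sum_t\E D_t\Big).
\]
\end{lemma}

\begin{proof}
Each cascade answers within its own subspace, so $a_t\in U_t$. Fix a round and condition on the past. Regard $\Sigma:=\E_z[q_t(z)q_t(z)^\top]$ as an operator on $U_t$. Call band $b$ \emph{bad} if some unit vector $v$ in it has $v^\top\Sigma v>\tau_b$. This requires $\tau_b<1$, and in particular $b\ge1$.

Let $f_1,\dots,f_h$ be the first $h=2^b-1\ge2^{b-1}$ pilot values, and put
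\[
X_j:=(\Sigma+\tau_b\mathrm{Id})^{-1/2}(f_jf_j^\top+\tau_b\mathrm{Id})(\Sigma+\tau_b\mathrm{Id})^{-1/2}.
\]
These matrices have mean $\mathrm{Id}$ and norm at most $2/\tau_b$. By Lemma~\ref{lem:chernoff}, except with probability $me^{-h\tau_b/16}\le me^{-\Lambda}$,
\[
\frac1h\sum_jf_jf_j^\top+\tau_b\mathrm{Id}\succeq\frac12(\Sigma+\tau_b\mathrm{Id}).
\]
For a unit vector $v\perp H_b$ this gives $v^\top\Sigma v\le\tau_b$. So the probability that any band is ever bad is at most $\pi:=K\Lambda me^{-\Lambda}$.

Consider the modified process in which the query of a bad band is replaced by zero. Lemma~\ref{lem:cascade} applies to each of its bands, since $\tau_b\ge1/(m+1)$. Let $\bar D_b$ be the expected average dimension of band $b$ in this process. For $b<b_*$, the dimension is at most $2^b$, so $\tau_b\bar D_b\le32\Lambda$. By maximality, $2^{b_*+1}>m/K$, so $\tau_{b_*}\le64\Lambda K/m$. The bounds of Lemma~\ref{lem:cascade} therefore add up to
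\[
\cO\Big(\frac{\Lambda^3}m+\frac{\Lambda^2K}{m^2}\sum_b\bar D_b\Big).
\]
The bands are orthogonal, so their squared errors add, and their dimensions add up to $D_t$. The two processes agree except with probability $\pi$. The squared error in a round is always at most $9\Lambda$, and $D_t\le m$. Returning to the original process thus changes the average error by at most $9\Lambda\pi$ and the average dimension by at most $m\pi$. Both changes are absorbed by $\Lambda^3/m$.
\end{proof}

We now bring in task similarity. Let $\zeta:=\phi/L$ and $\varrho(z,z'):=(\xi_{z,z'}+2\zeta)/(2\phi)$. This defines a metric on the indices of the landmarks, with distance zero from an index to itself. Let $\mathfrak m$ be the length of their minimum spanning tree in this metric, and put
\[
\nu(z):=\min_j\varrho(z,x_j),\qquad\omega:=1+\mathfrak m+m\,\E_z\nu(z).
\]

\begin{lemma}[\texttt{Chain}]\label{lem:chain}
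Suppose that the queries always satisfy $\|q_t(z)-q_t(z')\|\le\varrho(z,z')$, and that $\sup_z\|q_t(z)\|\le B_t$ for some random numbers $B_t$. Conditionally on the landmarks,
\[
\frac1K\sum_t\E\|a_t-\mu_t\|^2\lesssim\Lambda^3\Big(\frac1m+\frac\omega{m^2}\sum_t\E B_t\Big).
\]
\end{lemma}

\begin{proof}
We first prove two deterministic bounds for a query $q$ with $\sup_z\|q(z)\|\le B$.

\vspace{0.1cm}
\noindent$\bullet$ \textbf{Dimensions.} The landmark values added up to stage $i$ are pairwise more than $2^{-i}$ apart. The same landmarks are then more than $2^{-i}$ apart in $\varrho$. Lemma~\ref{lem:tree}(a) gives $(\dim E_i-1)2^{-i}\le2\mathfrak m$. Moreover $\dim E_i\le m$, and $E_i=\{0\}$ whenever $2^{-i}\ge B$. Hence
\begin{equation}\label{eq:dims}
\sum_{i=1}^I4^{-i}\dim E_i\le\sum_{i\ge1:\,2^{-i}<B}2^{-i}(1+2\mathfrak m)\le4B\omega .
\end{equation}

\noindent$\bullet$ \textbf{Remainder.} Every landmark value is within $2^{-i}$ of $E_i$. Thus $\|\rho_i(z)\|\le2^{-i}+\nu(z)$ for all $z$ and $0\le i\le I$. Fix $z$. If $\|\rho_i(z)\|\le2^{1-i}$ for all these $i$, then $q^*(z)=\rho_I(z)$ has norm at most $2/m$.

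Otherwise, let $i$ be the first index with $\|\rho_i(z)\|>2^{1-i}$. Then $2^{-i}<\nu(z)$. The indicators in $q^1(z),\dots,q^i(z)$ equal one, so $q^*(z)$ is a sum of some of the orthogonal components of $\rho_i(z)$. It follows that $\|q^*(z)\|\le\|\rho_i(z)\|\le2\nu(z)$. In both cases we also have $\|q^*(z)\|\le\|q(z)\|\le B$. Therefore
\begin{equation}\label{eq:rem}
\E_z\|q^*(z)\|^2\le2B\big(\E_z\nu(z)+1/m\big)\le2B\omega/m .
\end{equation}

\noindent$\bullet$ \textbf{Total error.} By \eqref{eq:pieces}, $\|q^i(z)\|\le2^{2-i}$, so $2^{i-2}q^i$ is a valid query. The errors at different scales are orthogonal. By Lemma~\ref{lem:bands} and \eqref{eq:dims}, their sum has expected average square at most a constant times
\[
\Lambda^3\sum_i4^{-i}\Big(\frac1m+\frac1{m^2}\sum_t\E\dim E_{i,t}\Big)\lesssim\Lambda^3\Big(\frac1m+\frac\omega{m^2}\sum_t\E B_t\Big),
\]
where $E_{i,t}$ is the space $E_i$ of round $t$.

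Given the past, the estimate for $q_t^*$ has mean squared error at most $(2K/m)\E_z\|q_t^*(z)\|^2$. For $K\le m$, this is the variance bound for $\lfloor m/K\rfloor\ge m/(2K)$ fresh tasks. For $K>m$, it follows from Jensen's inequality. By \eqref{eq:rem}, the average over $t$ is at most $4\omega m^{-2}\sum_t\E B_t$. Combining the two errors costs a factor of two.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main} (Ergodic Convergence Rate)}\label{app:main}

\noindent$\bullet$ \textbf{Inner step.} Let $V:=\E_jJ_j$ and $F_j(\theta):=J_j(\theta+\ein\nabla J_j(\theta))$. For $\ein>0$,
\begin{equation}\label{eq:metagrad}
\nabla F_j(\theta)=\big(\mathrm{Id}+\ein\nabla^2J_j(\theta)\big)\nabla J_j\big(\theta+\ein\nabla J_j(\theta)\big).
\end{equation}
Hence $\|\nabla J-\nabla V\|\le2\ein\psi\phi$ and $|J-V|\le\ein\phi^2$, so $\sup V-V(\theta_0)\le\Delta$. It suffices to prove the bound for $\nabla V$. If $m<2$, then $L<4\Lambda^4$ and $\|\nabla V\|^2\le\phi^2=\tO(\phi^2/L)$. We may therefore assume $m\ge2$, so that $m\ge L/(4\Lambda^4)$.

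\vspace{0.1cm}
\noindent$\bullet$ \textbf{Queries.} By smoothness, $\|g_j-\nabla J_j\|\le\sqrt d\,\psi r/2\le\zeta$, and so $\|g_j\|\le2\phi$. The query of iteration $n$ thus lies in the unit ball and satisfies the hypotheses of Lemma~\ref{lem:chain} with
\[
B=\frac{\psi\|\theta_n-\theta_{n-2^\ell}\|+2\zeta}{4\phi}.
\]
Let $\bar v:=N^{-1}\sum_{n<N}\|v_n\|$. For fixed $\ell$, there are at most $N/2$ intervals $[n-2^\ell,n]$, and they are disjoint. Since $\psi\eout\le1$, the queries sent to $\texttt{Chain}_\ell$ satisfy
\begin{equation}\label{eq:path}
\sum_tB_t\le\frac{N(\bar v+\zeta)}{4\phi}.
\end{equation}

\noindent$\bullet$ \textbf{Tracking error.} Until the last step, expectations are conditional on the landmarks. They are finite because all answers are bounded. Unrolling the recursion writes $v_n-\E_zg_z(\theta_n)$ as the error of $v_0$ plus $4\phi$ times a sum of answer errors, at most one from each level. The error of $v_0$ has mean square at most $4\phi^2/m$. Each of the $N/2^{\ell+1}$ answers at level $\ell$ enters $2^\ell$ of the vectors $v_n$. By Cauchy--Schwarz, Lemma~\ref{lem:chain} and \eqref{eq:path}, there is a universal constant $C$ with
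\begin{equation}\label{eq:track}
\frac1N\sum_n\E\|v_n-\nabla V(\theta_n)\|^2\le\frac{C\Lambda^5\phi^2}m+Z(\E\bar v+\zeta),\qquad Z:=\frac{C\Lambda^5N\phi\omega}{m^2}.
\end{equation}
The finite-difference error $\zeta^2\le\phi^2/m$ is included in the first term.

\vspace{0.1cm}
\noindent$\bullet$ \textbf{Ascent.} The function $V$ is $\psi$-smooth and $\eout\le1/(2\psi)$. Polarization gives
\[
V(\theta_{n+1})-V(\theta_n)\ge\frac{\eout}2\|\nabla V(\theta_n)\|^2+\frac{\eout}4\|v_n\|^2-\frac{\eout}2\|v_n-\nabla V(\theta_n)\|^2 .
\]
Sum over $n$ and apply \eqref{eq:track}. Since $Z(\bar v+\zeta)\le\frac1{2N}\sum_n\|v_n\|^2+Z^2+\zeta^2/2$, the terms $\|v_n\|^2$ cancel, and
\begin{equation}\label{eq:conditional}
\frac1N\sum_n\E\|\nabla V(\theta_n)\|^2\lesssim\frac\Delta{\eout N}+\frac{\Lambda^5\phi^2}m+\frac{\Lambda^{10}N^2(\phi\omega)^2}{m^4}.
\end{equation}

\noindent$\bullet$ \textbf{Landmarks.} We now average over the landmarks. Since $m+1\le L$, Lemma~\ref{lem:tree}(a) bounds the expected spanning tree length of $m$ or $m+1$ random tasks by $2W_L$. Exchangeability and Lemma~\ref{lem:tree}(b) then give $(m+1)\E\min_j\xi_{z,x_j}\le4W_L$. Together with $m\zeta\le\phi$, this shows $\E[\phi\omega]\lesssim W_L$.

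By Markov's inequality, $\phi\omega\lesssim W_L$ with probability at least $19/20$. Given the landmarks, $N^{-1}\sum_n\|\nabla V(\theta_n)\|^2$ is at most $20$ times its expectation with probability at least $19/20$. On both events, \eqref{eq:conditional} and $m\ge L/(4\Lambda^4)$ give the theorem. \qed

\begin{remark}[Fixed inner step-size]\label{rem:inner}
Suppose also that the Hessians $\nabla^2J_j$ are $\chi$-Lipschitz, as in \citet{fallah}. By \eqref{eq:metagrad}, $\nabla F_j$ is bounded by $\phi':=(1+\ein\psi)\phi$ and is Lipschitz with constant $\psi':=(1+\ein\psi)^2\psi+\ein\chi\phi$. With $u:=g_j(\theta+\ein g_j(\theta))$, the vector $u+\ein(g_j(\theta+hu)-g_j(\theta))/h$ costs $6d$ evaluations. It tends to $\nabla F_j(\theta)$, uniformly in $j$ and $\theta$, as $h\to0$ and $r/h\to0$. Choose $h,r$ so that its error is at most $\phi'/L$, use it in place of $g_j$, and take $V=J$ in the proof. This gives Theorem~\ref{thm:main} for any $\ein$, with constants $\phi',\psi'$, with $\Delta=\Delta_0$, with $\xi_{i,j}$ computed from $\nabla F_j$, and without the term $(\ein\psi\phi)^2$.
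\end{remark}

\subsection{Proof of Corollary \ref{cor:tasks} (Sample Complexity)}

Take $\eout=1/(2\psi)$, and let $N$ be a power of two comparable to a large constant times $\psi\Delta/\epsilon$. The bound of Theorem~\ref{thm:main} is at most $\epsilon/64$ once $\phi^2/(L\epsilon)$ and $NW_L/(L^2\sqrt\epsilon)$ are below a suitable inverse polylogarithm. By Lemma~\ref{lem:W}, the second condition holds when $L$ exceeds
\[
\frac{N\bar\xi_k}{\sqrt\epsilon}+\Big(\frac{Nk\phi}{\sqrt\epsilon}\Big)^{1/2}
\]
by a polylogarithmic factor. In the parametric case it holds when $L^{1+1/p}$ exceeds $\epsilon^{-3/2}$ by such a factor. These are the stated sizes.

A uniformly chosen iterate then has $\|\nabla J\|\le\sqrt\epsilon/4$ with probability at least $\frac9{10}\cdot\frac34>\frac12$. Among $\lceil\log_2(2/\delta)\rceil$ independent runs, at least one yields such a candidate with probability at least $1-\delta/2$.

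Average $g_z$ at every candidate over one common set of $\cO(\phi^2\epsilon^{-1}\log(2/\delta))$ fresh tasks. An average of $h$ independent centered vectors of norm at most $A$ has norm above $x$ with probability at most $2e^{-hx^2/(2A^2)}$ \citep{pinelis}. The deterministic error $\zeta+2\ein\psi\phi$ is at most $\sqrt\epsilon/8$ for our choices of $L$ and $c$. So, with probability at least $1-\delta/2$, all estimates are within $\sqrt\epsilon/4$ of $\nabla J$. The candidate with the smallest estimated norm then satisfies $\|\nabla J\|\le3\sqrt\epsilon/4$. \qed

\subsection{Proof of Theorem \ref{thm:lower} (Unavoidable Bias)}\label{app:lower}

Put $x:=\psi\theta/\phi$ and $\alpha:=\phi/(8\sqrt L)$. Let $f(x):=\clip_{[-1,1]}(3-x)$ and $h(x):=\clip_{[0,1]}(x-1)$. Define two tasks by $J_\pm(0)=0$ and
\[
J_\pm'(\theta):=2\alpha f(x)\pm\frac\phi2h(x).
\]
Since $2\alpha+\phi/2\le\phi$, both assumptions hold. The tasks agree for $x\le1$.

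For $s\in\{-1,1\}$, let $\cP_s$ give the sign of the task the mean $s/(4\sqrt L)$. Under $\cP_s$,
\[
J'(\theta)=\alpha\big(2f(x)+s\,h(x)\big).
\]
This is at least $\alpha$ for $x\le2$, at most $3\alpha$ everywhere, and at most $-\alpha$ for $x\ge4$. Hence $\Delta_0\le12\alpha\phi/\psi=3\phi^2/(2\psi\sqrt L)$. For $x\ge2$, the derivatives for the two values of $s$ differ by $2\alpha$. The two sets $\{\theta:|J'(\theta)|<\alpha\}$ are therefore disjoint.

Observations with $x\le1$ carry no information, so the method learns at most $L$ independent signs. The Hellinger affinity between the two laws of one sign is $\sqrt{1-1/(16L)}$. The total variation distance between the two laws of the output is thus at most
\[
\sqrt{1-\big(1-1/(16L)\big)^L}\le\frac14 .
\]
The two probabilities of $|J'(\theta)|<\alpha$ sum to at most $5/4$, so one of them is at most $5/8$. \qed

\end{document}
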